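# The Speciation Graph of a Diffusion Model: A Zipf-type Law and Approximation by Random Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model resolves its class entropy through competition between pairs of classes. Integrating the pairwise terms of the entropy production over time shares this entropy among the pairs. The result is a weighted graph that does not depend on the noise schedule, and we ask which graphs arise. We assume exact scores and finitely many mutually singular, compactly supported classes, in any dimension.

We show that every class obeys a Zipf-type tail bound, and that a set of pairs of average degree $m$ carries at most $\log(m+1)+\frac12$ nats. The graph also satisfies a log-Sobolev inequality with optimal constant one. Our main result concerns $K$ equiprobable classes. There is a random balanced binary tree that resolves every partition of the classes at most a universal factor later than the diffusion does, with time measured in nats and averaged over the tree. If the weighted degrees are at most a constant times their mean, the comparison holds in both directions, and the tail bound characterizes the possible cut values up to constant factors. The approximation cannot be made pair by pair, where a loss of order $\log K$ can be unavoidable.

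## 1 Introduction

Class speciation is usually pictured as a tree. A denoising trajectory first chooses between coarse groups of classes, then between subgroups, and finally commits to one class (Biroli et al., 2024; Achilli et al., 2026). This picture is accurate for data built from well-separated nested clusters (Li & Chen, 2024). In general, however, many classes compete at once, and there is no evident reason for their competition to follow a hierarchy.

Handke et al. (2026) provide a quantity with which this can be examined. They write the class-conditional entropy production as a sum over pairs of classes and study when its terms peak. They note that a peak can come from one rival or from many. We ask *how much* each pair contributes over the whole trajectory. These contributions add up to the class entropy, and we call the resulting weighted graph the *speciation graph*. Can a few rivals per class account for the entropy? Can a diffusion share its entropy in a way that no hierarchy imitates?

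For exact scores and mutually singular, compactly supported classes, we obtain three answers.

1. For any prior, the entropy cannot be concentrated on few rivals, and the graph satisfies a sharp log-Sobolev inequality (Theorems 3 and 4).
2. For equiprobable classes, there is a random balanced hierarchy whose expected cuts are at most a universal constant times those of the graph. The reverse bound holds up to a factor proportional to the largest normalized degree, and this dependence is optimal for balanced hierarchies (Theorem 6 and Corollary 7).
3. Even with equal degrees, a fixed fraction of the entropy can lie on pairs to which every hierarchy gives only a bounded number of nats (Theorem 8).

The general bounds involve neither the dimension nor the separation or shape of the classes.

## 2 Related Work

**Information theory.** The pairwise decomposition and the partitioned entropy are due to Handke et al. (2026). Stančević et al. (2025) use entropy as a clock for sampling. Our calculations rely on the posterior martingale of stochastic localization (Eldan, 2013). Following variance and entropy along such martingales is an established route to functional inequalities (Chen & Eldan, 2022). The identity for the derivative of $\mathbb E[\gamma_r\gamma_s]$ used in Lemma 1 appears in Middleton et al. (2026, Eq. 15). We are not aware of earlier work on the time-integrated pairwise terms.

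**Physics perspective.** Achilli et al. (2026) predict successive speciation times for general class structure. Li & Chen (2024) prove that the sampler descends a tree when the means of a Gaussian mixture are hierarchically separated. Ramachandran & Sra (2026) attach a tree to a diffusion through moment-based merger times. On CIFAR-10, Middleton et al. (2026) find a reproducible leading tree together with measurable departures from it. We assume no hierarchy in the data and quantify how well a *distribution* over trees can replace one.

**Approximation by trees.** Random trees approximate arbitrary metrics (Fakcharoenphol et al., 2004) and the cuts of arbitrary graphs (Räcke, 2008) with logarithmic loss. Our trees differ from theirs, since their weights are fixed by their shape. The proof of Theorem 6 borrows two ideas: the passage from masses of balls to nested partitions, from the theory of majorizing measures (Talagrand, 2014), and the use of minimax duality to obtain a random tree (Alon et al., 1995).

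## 3 Preliminaries

### 3.1 Diffusion Models

Let $Z\in[K]$, $K\ge2$, have prior $w_r>0$, and let $X_0\in\mathbb R^d$ have law $\mu_r$ given $Z=r$. Throughout, a *model* has compactly supported, mutually singular laws $\mu_r$. Point masses are allowed, and give isotropic Gaussian mixtures at all positive times.

The forward SDE has diffusion coefficient $g_t$ and kernel $\mathcal N(\alpha_tx_0,\sigma_t^2I_d)$. We assume that the signal-to-noise ratio $\theta=\alpha_t^2/\sigma_t^2$ decreases from $\infty$ to $0$. After rescaling, the reverse process is $Y_\theta=\theta X_0+N_\theta$, where $N$ is an independent Brownian motion. Let $\mathcal F_\theta$ be its filtration, and set
$$
\gamma_r=\mathbb P(Z=r\mid\mathcal F_\theta),\qquad m_r=\mathbb E[X_0\mid Z=r,\mathcal F_\theta],\qquad v_r=m_r-\sum_s\gamma_sm_s .
$$
The standard filtering equation reads
$$
\mathrm d\gamma_r=\gamma_r\,v_r\cdot \mathrm dW_\theta,\qquad \sum_r\gamma_rv_r=0, \tag{1}
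$$
where $W$ is an $\mathcal F_\theta$-Brownian motion. We have $\gamma(0)=w$. Since $X_0$ determines $Z$, we also have $\gamma_r\to\mathbf 1_{\{Z=r\}}$ as $\theta\to\infty$.

### 3.2 Information Theory

Logarithms are natural. For a set $S$ of classes, $w_S$ and $\gamma_S$ denote its prior and posterior mass. We write
$$
\eta(a,b)=a\log\frac{a+b}{a}+b\log\frac{a+b}{b}
$$
for the entropy of splitting a mass $a+b$ into $a$ and $b$.

With $\mathsf s_r$ the score of class $r$, the identity of Handke et al. (2026) is
$$
\frac{\partial}{\partial t}H(Z\mid X_t)=\frac{g_t^2}{4}\sum_{r,s}w_r\,\mathcal E_{r,s}(t),\qquad 
\mathcal E_{r,s}(t)=\mathbb E\big[\gamma_s\,|\mathsf s_r-\mathsf s_s|^2\mid Z=r\big].
$$

## 4 Theoretical Analysis

We first define the graph and compute it for hierarchical Gaussian mixtures. We then derive constraints that hold for every class structure and use them to compare general models with hierarchies. All proofs are in the appendices.

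### 4.1 Problem Setup: Sharing the Class Entropy

The *speciation graph* gives the pair $r\neq s$ the weight
$$
\Phi_{rs}:=\int\frac{g_t^2}{2}\,w_r\,\mathcal E_{r,s}(t)\,\mathrm dt=\frac12\,\mathbb E\int_0^\infty\gamma_r\gamma_s\,|v_r-v_s|^2\,\mathrm d\theta . \tag{2}
$$
The second form follows from $\mathsf s_r-\mathsf s_s=\alpha_t(m_r-m_s)/\sigma_t^2$ and $g_t^2=-\alpha_t^2\dot\theta/\theta^2$. It shows that $\Phi$ is symmetric and is the same for VP and VE schedules. We write $\Phi(G)$ for the total weight of a set $G$ of unordered pairs, and $\Phi(S,S^c)$ for the weight of a cut.

**Lemma 1.** *For every model, $\sum_{r<s}\Phi_{rs}=H(Z)$, and*
$$
\Phi_{rs}=w_rw_s+\Psi_{rs}+\Psi_{sr},\qquad \Psi_{rs}:=\frac12\,\mathbb E\int_0^\infty\gamma_r\gamma_s|v_r|^2\,\mathrm d\theta. \tag{3}
$$

This gives the cuts a dynamical meaning. Let $A^r_\theta=\frac12\int_0^\theta|v_r|^2$. Given $Z=r$, the process $\log\gamma_r-A^r$ is a martingale, so $A^Z$ counts the nats generated about the true class. For a partition $(S,S^c)$, let $e_S(\theta)$ be the posterior mass of the side that does not contain $Z$. Its mean starts at $2w_Sw_{S^c}$ and tends to zero. Summing (3) over the cut gives
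$$
\tau(S):=\frac{\Phi(S,S^c)}{2w_Sw_{S^c}}=\frac12+\mathbb E\int_0^\infty\frac{e_S}{2w_Sw_{S^c}}\,\mathrm dA^Z . \tag{4}
$$
Thus $\tau(S)$ measures how many nats are generated while the partition is undecided. We call it the *speciation time of $S$ in nats*. One $K\times K$ matrix encodes these times for all partitions.

### 4.2 Hierarchical Gaussian Mixtures

A *hierarchy* $T$ is a rooted binary tree whose leaves are the classes. We identify each node with its set of leaves. The hierarchy is *balanced* if the two children of every node differ in size by at most one. If $r$ and $s$ are separated at a node with children $U_0\ni r$ and $U_1\ni s$, set
$$
\Phi^T_{rs}:=\frac{w_r}{w_{U_0}}\,\frac{w_s}{w_{U_1}}\;\eta(w_{U_0},w_{U_1}). \tag{5}
$$
By the chain rule, these weights sum to $H(Z)$.

**Proposition 2.** *For every prior and every random hierarchy $T$, the graph $\mathbb E\Phi^T$ is a limit of speciation graphs of models with finitely supported classes. If $T$ is deterministic, the classes can be point masses.*

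For example, take the complete binary tree on $2^n$ equiprobable classes. The partition given by the $j$th branching decision has $\tau=(j+1)\log2$.

### 4.3 Constraints for General Class Structure

In a balanced hierarchy with equal priors, the $j$th strongest rival of a class receives weight of order $1/(Kj)$. No model has lighter tails than this Zipf profile.

**Theorem 3 (Tail law).** *Consider any model, with any prior.*

*(a) For every set $B$ of classes and every $r\in B$,*
$$
\sum_{s\notin B}\Phi_{rs}\ \ge\ w_r\log\frac1{w_B}. \tag{6}
$$

*(b) For every graph $G$ on the classes, with average degree $m=\sum_rw_r\deg_G(r)$,*
$$
\Phi(G)\le\log(m+1)+\tfrac12 .
$$

*Hierarchies attain (a) within an additive $w_r$. For equal priors and integer $m$ with $m+1$ dividing $K$, they attain (b) within $\frac12$ for a suitable $G$.*

With 1000 equiprobable classes, the entropy is about $6.9$ nats. Any choice of ten rivals per class, on average, accounts for at most $2.9$ of them, whatever the data.

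**Theorem 4 (Log-Sobolev inequality).** *For every model and every $f:[K]\to\mathbb R$,*
$$
\sum_rw_rf_r^2\log\frac{f_r^2}{\sum_sw_sf_s^2}\ \le\ \sum_{r<s}\Phi_{rs}(f_r-f_s)^2 .
$$
*No constant smaller than one works for all models.*

The tail law does not follow from this inequality. The edges of the discrete cube, with total weight $\log K$, satisfy it by the classical log-Sobolev inequality on the cube, but violate Theorem 3(b) for large $K$.

### 4.4 Approximation by Random Hierarchies

From now on $w_r=1/K$. For a graph $\Gamma$ with nonnegative weights, define the *load* of a class and the maximal load by
$$
\kappa_r=\frac{K}{\log K}\sum_{s\ne r}\Gamma_{rs},\qquad \kappa=\max_r\kappa_r .
$$
In a speciation graph the loads are at least 1 and average 2. They all equal 2 when isometries of the model permute the classes transitively. In general, large loads are exponentially rare.

**Lemma 5.** *For every model with equiprobable classes, $\frac1K\sum_re^{(\kappa_r-1)/2}\le2$.*

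For a pseudometric $\rho$ on the classes, write $\langle\Gamma,\rho^2\rangle=\sum_{r<s}\Gamma_{rs}\rho(r,s)^2$. We write $\Gamma\preceq\Gamma'$ if $\langle\Gamma,\rho^2\rangle\le\langle\Gamma',\rho^2\rangle$ for every pseudometric. The choices $\rho(r,s)=|f_r-f_s|$ show that this order compares all cuts, all speciation times (4), and all Laplacian eigenvalues.

**Theorem 6 (Random hierarchies).** *Let $\Gamma$ be a nonnegatively weighted graph on $K$ equiprobable classes that satisfies (6), for instance a speciation graph. Put $\widetilde\Gamma_{rs}=\Gamma_{rs}/\max(\kappa_r,\kappa_s)$. There is a random balanced hierarchy $T$ such that*
$$
\frac1{6\kappa}\,\Gamma\ \preceq\ \frac16\,\widetilde\Gamma\ \preceq\ \mathbb E\Phi^T\ \preceq\ 7704\,\Gamma .
$$

The upper bound does not involve the loads. In the lower bound, each pair is discounted only by the loads of its own endpoints.

**Corollary 7.** *Let the classes be equiprobable.*

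*(a) Every speciation graph satisfies (6). Conversely, if $\Gamma$ satisfies (6) and has maximal load $\kappa$, then some model has $\frac1{7\kappa}\Gamma\preceq\Phi\preceq8000\,\Gamma$.*

*(b) Let $\Phi$ be a speciation graph with maximal load $\kappa$. The smallest ratio $b/a$ for which some random balanced hierarchy satisfies $a\Phi\preceq\mathbb E\Phi^T\preceq b\Phi$ lies between two universal positive multiples of $\kappa$.*

For bounded loads, the tail law is therefore the only constraint, up to constant factors in the order $\preceq$.

### 4.5 Individual Pairs

The agreement in Theorem 6 does not extend to single pairs.

**Theorem 8.**

*(a) Let $q$ be a prime power and $K=2(q^2+q+1)$. There are a model with $K$ equiprobable classes, all of load 2, and a set $G$ of pairs such that*
$$
\Phi(G)\ge\tfrac1{12}\log K,\qquad\text{while}\qquad \Phi^T(G)\le26
$$
*for every hierarchy $T$, balanced or not.*

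*(b) For every model with equiprobable classes, some random hierarchy satisfies $\mathbb E\Phi^T_{rs}\ge\Phi_{rs}/(2\kappa\log K)$ for all pairs.*

For bounded loads, the worst-case loss in covering $\Phi$ pair by pair is thus of exact order $\log K$. In the example, one likely class competes with many unlikely neighbors, and these neighborhoods overlap too little to be collected in the nodes of a tree.

## 5 Limitations and Future Work

The results concern exact scores, and we have not estimated the graph in trained models. The graph integrates over time, so Theorem 6 compares the areas (4) and not whole entropy profiles. The constants in Theorems 6 and 8 are not optimized, and these statements are informative only for very large $K$. The converse constructions use high dimension and widely separated scales.

Theorem 6 assumes equal priors. Its dependence on the load is necessary for balanced hierarchies. We have not determined whether unbalanced hierarchies can remove it.

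## 6 Conclusion

The pairwise entropy production defines a schedule-independent graph whose cuts give the speciation times of all partitions. Under our standing assumptions, this graph has tails at least as heavy as a Zipf law. For equiprobable classes with bounded loads, that one constraint forces its cuts to agree with those of a random hierarchy up to constants, although its individual pairs need not agree.

## References

- Achilli, B., Benedetti, M., Biroli, G., Mézard, M. (2026). Theory of speciation transitions in diffusion models with general class structure. arXiv:2602.04404.
- Alon, N., Karp, R., Peleg, D., West, D. (1995). A graph-theoretic game and its application to the $k$-server problem. *SIAM J. Comput.*
- Biroli, G., Bonnaire, T., de Bortoli, V., Mézard, M. (2024). Dynamical regimes of diffusion models. *Nature Communications.*
- Chen, Y., Eldan, R. (2022). Localization schemes: a framework for proving mixing bounds for Markov chains. *FOCS.*
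- Edmonds, J. (1965). Maximum matching and a polyhedron with 0,1-vertices. *J. Res. Nat. Bur. Standards.*
- Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA.*
- Fakcharoenphol, J., Rao, S., Talwar, K. (2004). A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.*
- Handke, F., Stančević, D., Koulischer, F., Demeester, T., Ambrogioni, L. (2026). The entropic signature of class speciation in diffusion models. arXiv:2602.09651.
- Kővári, T., Sós, V., Turán, P. (1954). On a problem of K. Zarankiewicz. *Colloq. Math.*
- Li, M., Chen, S. (2024). Critical windows: non-asymptotic theory for feature emergence in diffusion models. arXiv:2403.01633.
- Middleton, T., Okyay, M., Zhang, Y. F., Gao, X., Liu, G. (2026). Semantic geometries of data via speciation transitions in diffusion models. arXiv:2612.25919.
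- Räcke, H. (2008). Optimal hierarchical decompositions for congestion minimization in networks. *STOC.*
- Ramachandran, S. N., Sra, S. (2026). Trees to flows and back: unifying decision trees and diffusion models. arXiv:2605.00414.
- Stančević, D., Handke, F., Ambrogioni, L. (2025). Entropic time schedulers for generative diffusion models. *NeurIPS.*
- Talagrand, M. (2014). *Upper and Lower Bounds for Stochastic Processes.* Springer.

## Appendix A: Identities and Universal Constraints

The vectors $v_r$ are bounded. Every stochastic integral below has a bounded integrand, so it is a martingale. Each use of Itô's formula is on a finite interval, followed by the limit $\theta\to\infty$.

### A.1 Proofs of Lemmas 1 and 5

By (1), the process $\gamma_r\log\gamma_r$ has drift $\frac12\gamma_r|v_r|^2$. It is bounded and tends to zero. Hence
$$
\mathbb E\Big[\frac12\int_\theta^\infty\gamma_r|v_r|^2\,\Big|\,\mathcal F_\theta\Big]=\gamma_r(\theta)\log\frac1{\gamma_r(\theta)}. \tag{7}
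$$
Let $A_\theta=\frac12\int_0^\theta\sum_s\gamma_s|v_s|^2$, so that $\mathbb EA_\infty=H(Z)$. Since $\sum_s\gamma_sv_s=0$,
$$
\sum_s\gamma_s|v_r-v_s|^2=|v_r|^2+\sum_s\gamma_s|v_s|^2 .
$$
Therefore
$$
\sum_{s\ne r}\Phi_{rs}=w_r\log\frac1{w_r}+w_r\,\mathbb E[A_\infty\mid Z=r]. \tag{8}
$$
Summing over $r$ gives $\sum_{r<s}\Phi_{rs}=H(Z)$.

For $r\ne s$, the product $\gamma_r\gamma_s$ has drift $\gamma_r\gamma_s\,v_r\cdot v_s$ and tends to zero. Thus $\mathbb E\int\gamma_r\gamma_s\,v_r\cdot v_s=-w_rw_s$. Expanding the square in (2) gives (3), which proves Lemma 1.

For equal priors, (8) gives $\kappa_r=1+\mathbb E[A_\infty\mid Z=r]/\log K$. By (7), $\mathbb E[A_\infty-A_\theta\mid\mathcal F_\theta]\le\log K$. Successive conditioning, as in Khasminskii's lemma, yields
$$
\mathbb EA_\infty^n=n!\;\mathbb E\int_{\theta_1<\dots<\theta_n}\mathrm dA_{\theta_1}\cdots\mathrm dA_{\theta_n}\le n!\,(\log K)^n .
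$$
Hence $\mathbb E\exp(A_\infty/(2\log K))\le2$. Conditional Jensen's inequality proves Lemma 5. ∎

### A.2 Proof of Theorem 3

Fix $r\in B$. Put $b=\gamma_B$ and $\bar v=b^{-1}\sum_{s\in B}\gamma_sv_s$, so that $\mathrm db=b\,\bar v\cdot\mathrm dW$. Consider
$$
F=\gamma_r\,\phi(b),\qquad \phi(b)=-\log b-1+b .
$$
Since $\gamma_r\le b$, we have $0\le F\le b\log(1/b)$. Thus $F$ is bounded and tends to zero. Using $b\phi'(b)=-(1-b)$ and $b^2\phi''(b)=1$, its drift is
$$
\gamma_r\Big[\tfrac12|\bar v|^2-(1-b)\,v_r\cdot\bar v\Big]\ \ge\ -\tfrac12\gamma_r(1-b)^2|v_r|^2\ \ge\ -\tfrac12\gamma_r(1-b)|v_r|^2 .
$$
Taking expectations and using $1-b=\sum_{s\notin B}\gamma_s$ gives
$$
\sum_{s\notin B}\big(\Psi_{rs}+w_rw_s\big)\ \ge\ w_r\log\frac1{w_B}. \tag{9}
$$
Part (a) now follows from (3).

For (b), let $B_r$ consist of $r$ and its neighbors in $G$. By (3) and (9),
$$
H(Z)-\Phi(G)=\sum_r\sum_{s\notin B_r}\Big(\Psi_{rs}+\tfrac12w_rw_s\Big)\ \ge\ \sum_rw_r\log\frac1{w_{B_r}}-\frac12 .
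$$
Jensen's inequality then gives
$$
\Phi(G)-\frac12\le\sum_rw_r\log\frac{w_{B_r}}{w_r}\le\log\sum_rw_{B_r}=\log(m+1).
$$

For the sharpness of (a), let the root split into $B$ and $B^c$. The left side of (6) is then $w_r\,\eta(w_B,1-w_B)/w_B\le w_r(\log(1/w_B)+1)$. For (b), let $G$ partition the classes into cliques of size $m+1$, each of which is a node of $T$. Then $\Phi^T(G)=\log(m+1)$. ∎

### A.3 Proof of Theorem 4

Replacing $f$ by $|f|$ and using continuity, we may assume that $f$ is positive and nonconstant. Write $\mathbb E_\gamma$ for the average over classes with weights $\gamma$. The martingale $M=\mathbb E_\gamma f^2$ tends to $f_Z^2$. By Itô's formula for $M\log M$, the left side of the inequality equals
$$
\frac12\,\mathbb E\int_0^\infty\frac{|\mathbb E_\gamma[f^2v]|^2}{M}\,\mathrm d\theta .
$$
We compare integrands one coordinate of $v$ at a time, so let $v$ be scalar with $\mathbb E_\gamma v=0$.

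Write $f=a+u$ with $a=\mathbb E_\gamma f$. Put
$$
V=\mathbb E_\gamma u^2,\qquad p=\mathbb E_\gamma[uv],\qquad c=\mathbb E_\gamma[u^2v]/V .
$$
Then $M=a^2+V$ and $\mathbb E_\gamma[f^2v]=2ap+cV$. By Cauchy–Schwarz,
$$
\frac{(\mathbb E_\gamma[f^2v])^2}{M}\le4p^2+c^2V .
$$
We bound $p^2$ in two ways:
$$
p^2\le V\,\mathbb E_\gamma v^2,\qquad p^2=\big(\mathbb E_\gamma[u(v-c)]\big)^2\le\mathbb E_\gamma[u^2v^2]-c^2V .
$$
Together these give
$$
4p^2+c^2V\le2p^2+V\,\mathbb E_\gamma v^2+\mathbb E_\gamma[u^2v^2]=\sum_{r<s}\gamma_r\gamma_s(f_r-f_s)^2(v_r-v_s)^2 .
$$
Summing over coordinates and integrating proves the inequality.

For $K=2$ and $f=(1,0)$, its two sides are $w_1\log(1/w_1)$ and $H(Z)$. Their ratio tends to one as $w_1\to0$. ∎

## Appendix B: Realizing Hierarchies

We prove a statement that contains Proposition 2.

**Lemma 9.** *Let $\xi$ be a finitely valued random variable, jointly distributed with $Z$. Let $w^c$ be the law of $Z$ given $\xi=c$, and let $T_c$ be a hierarchy on its support. Define $\Phi^c$ by (5) with $T_c$ and $w^c$, and set it to zero outside that support. There are models indexed by $R$, with prior $w$ and finitely supported classes, such that*
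$$
\liminf_{R\to\infty}\Phi_{rs}\ge\mathbb E\,\Phi^\xi_{rs}\qquad\text{for all } r\ne s .
$$

*Proof.* Take orthonormal vectors $e_c$, one for each value of $\xi$, and $e_{c,U}$, one for each internal node $U$ of each $T_c$. Let $X_0=x_{\xi,Z}$, where
$$
x_{c,r}=R^{K+1}e_c+\sum_{U\in T_c:\ r\in U,\ |U|\ge2}\pm R^{|U|}e_{c,U},
$$
with sign $+$ if $r\in U_0$ and $-$ if $r\in U_1$. These atoms are distinct, so the classes are mutually singular. By (2),
$$
\Phi_{rs}=\sum_c\mathbb P(\xi=c)\,w^c_r\cdot\frac12\int_0^\infty\mathbb E\big[\gamma_s|m_r-m_s|^2\,\big|\,\xi=c,Z=r\big]\,\mathrm d\theta . \tag{10}
$$

Fix $c$ with $w_r^c,w_s^c>0$, and let $U$ separate $r$ from $s$, say with $r\in U_0$. In this term substitute $\theta=R^{-2|U|}\lambda$. The posterior mass of an atom $x$ is proportional to its prior mass times
$$
\exp\big(\Delta\cdot\zeta-|\Delta|^2/2\big),\qquad \Delta=\sqrt\theta\,(x-x_{c,r}),
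$$
where $\zeta$ is a standard Gaussian vector.

Fix $\lambda>0$ and $\zeta$, and let $R\to\infty$. Then $\Delta\to0$ for the atoms $x_{c,k}$ with $k\in U_0$, and $\Delta\to-2\sqrt\lambda\,e_{c,U}$ for those with $k\in U_1$. For all other atoms $|\Delta|\to\infty$, and their posterior masses vanish even after multiplication by $|\Delta|$. Hence
$$
R^{-2|U|}|m_r-m_s|^2\to4,\qquad \gamma_s\to\frac{w^c_s}{w^c_{U_1}}\,\beta .
$$
Here $\beta$ is the posterior of the second class, at signal-to-noise ratio $\lambda$ and given that the first is true, in a model of two points at distance 2. Its priors are $p=w^c_{U_0}/w^c_U$ and $1-p$.

Lemma 1 for this two-point model gives $\frac p2\int_0^\infty4\,\mathbb E\beta\,\mathrm d\lambda=\eta(p,1-p)$. By Fatou's lemma, the lower limit of the term $c$ in (10) is at least
$$
\mathbb P(\xi=c)\,w^c_r\,\frac{w^c_s}{w^c_{U_1}}\,\frac{\eta(p,1-p)}p=\mathbb P(\xi=c)\,\Phi^c_{rs}.
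$$
The remaining terms are nonnegative. ∎

**Proof of Proposition 2.** Take $\xi=T$, independent of $Z$. Both $\Phi$ and $\mathbb E\Phi^T$ have total weight $H(Z)$, so the entrywise lower limits force entrywise convergence. If $\xi$ is constant, each class is a single atom. ∎

## Appendix C: Approximation by Random Hierarchies

All priors in this appendix are uniform. For a partition $\Pi$ of the classes, $H(\Pi)$ denotes the entropy of its cell masses.

### C.1 Balanced Hierarchies

Given an ordering of the classes, build a balanced hierarchy $T$ by repeatedly halving intervals. Suppose a pair is separated at a node of size $n$, whose children have proportions $p$ and $1-p$. By (5), its weight is
$$
\frac{\eta(p,1-p)}{Kn\,p(1-p)}\le\frac3{Kn}.
$$
For $n=3$ this is a direct evaluation. Otherwise it follows from $p(1-p)\ge6/25$ and $\eta(p,1-p)\le\log2$. In particular, a pair at distance $\ell$ in the ordering has weight at most $3/(K(\ell+1))$.

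For every class $r$ we have
$$
\frac{\log K}K\le\sum_{s\neq r}\Phi^T_{rs}\le\frac{6\log K}K . \tag{11}
$$
The upper bound follows by summing over $\ell$. For the lower bound, each ancestor $U$ with child $U_0\ni r$ contributes at least $\frac1K\log(|U|/|U_0|)$, and these terms telescope.

Let $I$ be an interval of size $m\le K/2$. At most $2\min(\ell,m)$ pairs at distance $\ell$ cross its boundary, so
$$
\Phi^T(I,I^c)\le\frac{6m}K\Big(1+\log\frac Km\Big)\le15\,\frac mK\log\frac Km .
$$
If $\Pi$ is a partition into intervals, every pair that it separates has an endpoint in a cell of size at most $K/2$. Therefore
$$
\Phi^T(\text{pairs separated by }\Pi)\le15\,H(\Pi). \tag{12}
$$

### C.2 Proof of Theorem 6

**Step 1: one pseudometric.** Fix $\rho$, let $B(r,u)$ be its closed balls, and put
$$
J(u)=\frac1K\sum_r\log\frac K{|B(r,u)|}.
$$
This function is bounded, nonincreasing, and zero for large $u$. Applying (6) to each ball gives $\Gamma(\{\rho>u\})\ge J(u)/2$. Hence
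$$
\langle\Gamma,\rho^2\rangle=\int_0^\infty2u\,\Gamma(\{\rho>u\})\,\mathrm du\ \ge\ \frac38\sum_{k\in\mathbb Z}4^kJ(2^k). \tag{13}
$$

For $u=2^k$, construct a partition $\Pi'_k$ greedily. Among the unassigned classes, choose a center $c$ that maximizes $|B(c,u)|$. Form a cell from all unassigned classes within distance $2u$ of $c$, and repeat.

The cells have diameter at most $4u$. Distinct centers are more than $2u$ apart, so their balls $B(c,u)$ are disjoint. Every $r$ in the cell of $c$ satisfies $|B(r,u)|\le|B(c,u)|$. Writing $c_I$ for the center of the cell $I$, Gibbs' inequality gives
$$
H(\Pi'_k)\le\sum_{I\in\Pi'_k}\frac{|I|}K\log\frac K{|B(c_I,u)|}\le J(2^k).
$$

Let $\Pi_k$ be the common refinement of all $\Pi'_j$ with $j\ge k$. Then $H(\Pi_k)\le\sum_{j\ge k}J(2^j)$. These partitions are nested, so we can order the classes in such a way that all their cells are intervals. Let $T$ be the balanced hierarchy on this ordering.

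Every pair with $\rho>2^{k+2}$ is separated by $\Pi_k$. Integrating over $u\in[2^{k+2},2^{k+3})$ and using (12) and (13), we obtain
$$
\langle\Phi^T,\rho^2\rangle\le\sum_k48\cdot4^k\cdot15\,H(\Pi_k)\le960\sum_j4^jJ(2^j)\le2560\,\langle\Gamma,\rho^2\rangle .
$$

**Step 2: all pseudometrics at once.** The squared pseudometrics with $\sum_{r<s}\rho(r,s)^2=1$ form a compact set, which is convex by Minkowski's inequality. There are finitely many balanced hierarchies. By Step 1 and the minimax theorem, there is a random balanced hierarchy $T_0$ with
$$
\mathbb E\Phi^{T_0}\preceq2560\,\Gamma .
$$

**Step 3: exchanging leaves.** The hierarchy $T_0$ may resolve some partitions too early. We delay them by exchanging leaves along edges of $\Gamma$. Put
$$
y_{rs}=\frac{2K}{3\log K}\,\widetilde\Gamma_{rs},\qquad\text{so that}\qquad\sum_sy_{rs}\le\frac23 .
$$
By Edmonds (1965), nonnegative edge weights are the marginals of a random matching if they sum to at most 1 at each vertex and to at most $(|S|-1)/2$ inside each set $S$ of odd size at least 3. Here the sum inside $S$ is at most $|S|/3$, so both conditions hold.

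Draw such a matching independently of $T_0$. Let $r^*$ be the partner of $r$, with $r^*=r$ if $r$ is unmatched. Let $\pi$ exchange each matched pair independently with probability $\frac12$. Define $T$ by relabeling the leaves of $T_0$ with $\pi$. This hierarchy is balanced, and its law does not depend on any pseudometric.

Now fix $\rho$ and put $\delta_r=\rho(r,r^*)$. Then
$$
\langle\Phi^T,\rho^2\rangle=\sum_{r<s}\Phi^{T_0}_{rs}\,\rho(\pi r,\pi s)^2,\qquad 
D:=\frac{\log K}K\,\mathbb E\sum_r\delta_r^2=\frac43\langle\widetilde\Gamma,\rho^2\rangle .
$$

For the upper bound, use $\rho(\pi r,\pi s)^2\le3(\rho(r,s)^2+\delta_r^2+\delta_s^2)$. Condition (6) with $B=\{r\}$ gives $\kappa_r\ge1$, so $\widetilde\Gamma\le\Gamma$ entrywise. By (11),
$$
\mathbb E\langle\Phi^T,\rho^2\rangle\le7680\,\langle\Gamma,\rho^2\rangle+18D\le7704\,\langle\Gamma,\rho^2\rangle .
$$

For the lower bound, condition on the matching and on $T_0$. Every class $z$ satisfies
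$$
\tfrac12\rho(r,z)^2+\tfrac12\rho(r^*,z)^2\ge\tfrac14\delta_r^2 .
$$
If $s\notin\{r,r^*\}$, then $\pi r$ and $\pi s$ are independent, so $\mathbb E_\pi\rho(\pi r,\pi s)^2\ge\delta_r^2/4$. If $s=r^*$, this expectation equals $\delta_r^2$. By symmetry in $r$ and $s$,
$$
\mathbb E_\pi\rho(\pi r,\pi s)^2\ge\tfrac18(\delta_r^2+\delta_s^2)\qquad(r\ne s).
$$
The lower bound in (11) now gives $\mathbb E\langle\Phi^T,\rho^2\rangle\ge D/8=\frac16\langle\widetilde\Gamma,\rho^2\rangle$. Finally, $\widetilde\Gamma\ge\Gamma/\kappa$ entrywise. ∎

### C.3 Proof of Corollary 7

For (a), necessity is Theorem 3(a). For the converse, apply Proposition 2 to the hierarchy from Theorem 6. All entries of $\mathbb E\Phi^T$ are positive, so they can be matched within a factor arbitrarily close to one.

For (b), the upper bound is Theorem 6. Suppose that $a\Phi\preceq\mathbb E\Phi^T\preceq b\Phi$ with $T$ balanced. Both graphs have total weight $\log K$, so the discrete metric gives $b\ge1$. The cut around a class of load $\kappa$, together with (11), gives $a\kappa\le6$. Thus $b/a\ge\kappa/6$. ∎

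## Appendix D: Proof of Theorem 8

**The model.** Let $G$ be the point–line incidence graph of the projective plane over $\mathbb F_q$. It has $K$ vertices, is regular of degree $m=q+1$, is vertex-transitive, and contains no 4-cycle.

Let $\xi$ consist of a uniform vertex, called the center, and a uniform ordering of its neighbors. Given $\xi$, let $Z$ equal the center with probability $\frac12$ and each neighbor with probability $\frac1{2m}$. By regularity, $Z$ is uniform. Let $T_\xi$ split off the neighbors one at a time in the given order, always as the child $U_0$.

Apply Lemma 9. Each automorphism of $G$ permutes the coordinates of the construction and relabels its classes. Hence all loads equal 2, for every $R$.

When a neighbor $r$ is split off, the other child contains the center $s$ and has conditional mass $b\in[\frac12,1]$. Therefore
$$
\Phi^\xi_{rs}=\frac1{2b}\,\eta\Big(\frac1{2m},b\Big)\ge\frac{\log m}{4m}.
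$$
Summing over the neighbors gives $\liminf_R\Phi(G)\ge\frac14\log m$. Since $K<m^3$, we have $\Phi(G)\ge\frac1{12}\log K$ for large $R$.

**Hierarchies.** Take any hierarchy with equal priors. Suppose a pair is separated at a node of size $n$, whose children have sizes $n_0\le n_1$. Since $\eta(n_0,n_1)\le n_0(1+\log n)$ and $n_1\ge n/2$, its weight is
$$
\frac{\eta(n_0,n_1)}{Kn_0n_1}\le\frac{2(1+\log n)}{Kn}.
$$
The right side decreases for $n\ge1$.

A graph on $n$ vertices with no 4-cycle has at most $n^{3/2}$ edges (Kővári et al., 1954). The maximal nodes of size at most $n$ are disjoint. Hence at most $K\sqrt n$ edges of $G$ are separated at nodes of size at most $n$. Grouping the nodes by $2^j<n\le2^{j+1}$ gives
$$
\Phi^T(G)\le2\sqrt2\sum_{j\ge0}(1+j\log2)\,2^{-j/2}<26 .
$$
This proves (a).

For (b), draw the matching from Step 3 of Appendix C.2 with $\Gamma=\Phi$. Choose any hierarchy in which all matched classes are sibling leaves. Each matched pair then has weight $2\log2/K$, so
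$$
\mathbb E\Phi^T_{rs}\ge y_{rs}\,\frac{2\log2}K\ge\frac{4\log2}{3}\cdot\frac{\Phi_{rs}}{\kappa\log K}\ge\frac{\Phi_{rs}}{2\kappa\log K}.\qquad∎
$$
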